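# The Exact Dimension-Free Minimax Error of Smooth Strongly Convex Distributed Optimisation on Every Known Schedule of Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents minimise a strongly convex sum of smooth convex functions by evaluating their own gradients and exchanging messages of unrestricted size. Delays, losses and changes of topology determine a *schedule*, which records which evaluations are available to which others. For every finite schedule we determine the best dimension-free guarantee on the ratio of final to initial squared distance from the optimum. It is the value of an explicit semidefinite program. When the schedule is known in advance, a linear tracker combined with a local momentum step attains it. No span algorithm does better, even with parallel gradient queries. In high dimension, neither does any randomised algorithm whose queries are bounded in number and norm. For a complete graph with a common delay, equal smoothness and strong convexity constants, and one gradient per time step, we reduce the optimal linear rate to a scalar equation.

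## I. Introduction

Gradient tracking methods such as FROST [2] converge linearly over directed graphs when communication is synchronised. Ojha and Rajawat [1] asked how far such methods can be made insensitive to delays, and proposed feeding a delay-robust average tracker into gradient descent. Linear convergence under bounded delays is known for several related methods [3], [4]. These results leave open how much of the slowdown is unavoidable. Given the delays and each agent's regularity constants, what is the smallest error that any method can guarantee, and can a method built around a tracker reach it?

Published lower bounds give orders of magnitude. Arjevani and Shamir [5] and Scaman et al. [6] split a hard quadratic between distant agents. The latter list delays, variable processor speeds and failures as desirable extensions. Even, Hendrikx and Massoulié [7] treat heterogeneous delays, with a lower bound in terms of a diameter and an upper bound in terms of a spectral gap. Woodworth et al. [8] describe parallel algorithms by a dependency graph of oracle calls, as we do, and bound the error for a single stochastic objective in terms of its depth and size.

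The closest exact result concerns one function and sequential queries. The method of Taylor and Drori [9] matches the lower bound of Drori and Taylor [10] at every horizon, and its limiting rate is that of triple momentum [11]. An exact result is also known for alternating gradient and proximal calls [12]. For networks, worst-case performance has been computed for given algorithms [13], [14]. Optimising over algorithms is generally posed as a nonconvex problem [15], although convex synthesis is possible for certain stability certificates [16].

We obtain the exact dimension-free answer for any number of smooth convex functions with positive total strong convexity, on any finite schedule in which each agent works sequentially. Messages may have any size, and the optimal coefficients depend on the schedule. The main step is a matching pair of local statements. Lemma 1 gives a family of energy inequalities that an agent can enforce with one gradient per step. Lemma 2 constructs a hard convex function from the conditions dual to that family.

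Several ingredients are borrowed. The signals are the wave variables of teleoperation [17], used for delayed optimisation in [18]. One branch of the local step is Nesterov momentum [19] in the form used in [9]. Building hard functions by convex interpolation follows [10]. Lemma 3 is in the spirit of interpolation by causal operators [20].

Sections II and III fix notation and define schedules. Section IV states the problem, Section V develops the algorithm, and Section VI proves its optimality. Section VII treats a common delay and unknown delays. Section VIII concludes.

## II. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For subspaces $\mathcal A\subset\mathcal B$, we write $\mathcal B\ominus\mathcal A=\mathcal B\cap\mathcal A^\perp$. The $i$th coordinate row vector of $\mathbb R^N$ is $\delta_i$. The conjugate and subdifferential of a convex function $\varphi$ are $\varphi^*$ and $\partial\varphi$. A function is $l$-smooth if its gradient is $l$-Lipschitz.

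## III. Terminology for a Distributed Network

An *event* $e$ is an occasion on which an agent $i(e)$, its owner, queries its own function. We write $d\prec e$ if the result of $d$ reaches $i(e)$, directly or through relays, before $e$ starts. A *schedule* $\mathcal S$ is a finite partially ordered set of events in which the events of each agent are totally ordered. Let $M=|\mathcal S|$.

For example, suppose each agent has an event at every integer time, and the link from $j$ to $i$ delays the broadcast of time $s$ by $\tau_{ij}(s)\ge1$. The order is then generated by
$$(i,s)\prec(i,s+1),\qquad (j,s)\prec(i,s+\tau_{ij}(s)).$$
Lost packets and missing links remove relations, and slow processors remove events.

The output may use every event of $\mathcal S$. To study one agent's estimate at a given time, we keep only the events that have reached it. We add symbols $0$ for the starting point and $\infty$ for the output, with $0\prec\infty$ and $0\prec e\prec\infty$ for all $e$.

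## IV. Problem Formulation

Starting from the origin, the agents seek the solution $x^*$ of
$$\min_{x\in\mathbb R^n}\ \frac1N\sum_{i=1}^N f_i(x).\tag{P1}$$

**A1.** Each $f_i$ is $l_i$-smooth and $\sigma_i$-strongly convex, with known constants $0\le\sigma_i<l_i$ and $\sigma=\sum_i\sigma_i>0$.

**A2.** The schedule does not depend on the functions or on the algorithm. Memory and message size are unrestricted.

At an event, the owner submits a finite *batch* of points and receives the values and gradients of its function there. In a *span algorithm*, these points and the output lie in the span of the gradients returned at preceding events. In a *general algorithm*, they are arbitrary measurable functions of the preceding answers and of a shared random seed.

Let $\theta(\mathcal S)$ be the infimum of the numbers $\theta$ for which some span algorithm guarantees
$$\|\hat x-x^*\|^2\le\theta\,\|x^*\|^2\tag{1}$$
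for its output $\hat x$, in every dimension and for all functions satisfying A1.

We normalise by putting
$$h_i=\frac{f_i-\frac{\sigma_i}{2}\|\cdot\|^2}{l_i-\sigma_i},\qquad p_i=\frac{l_i-\sigma_i}{\sigma}.\tag{2}$$
Then A1 says that each $h_i$ is convex and 1-smooth. Write $g_i^*=\nabla h_i(x^*)$ and $z_i^*=x^*-g_i^*$. The optimality condition is
$$x^*=-\sum_i p_i\,g_i^*.\tag{3}$$

By Moreau's theorem [21], the convex 1-smooth functions are exactly the envelopes $h(x)=\min_z\{\varphi(z)+\frac12\|x-z\|^2\}$ of closed proper convex functions $\varphi$. Moreover,
$$g=\nabla h(z+g)\iff g\in\partial\varphi(z).\tag{4}$$

## V. Algorithm Development

### A. Tracking With Delays

Each event receives a weight $q_e\ge0$. Events of weight zero are skipped, and the others are called *active*. Let $Q_e$ be the total weight of the events of $i(e)$ up to and including $e$.

An active event of agent $i$ also has a parameter $\omega_e>0$. It turns an estimate of $a_e^*$ into an estimate of $b_e^*$, where
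$$a_e^*=z_i^*+\omega_eg_i^*,\qquad b_e^*=z_i^*-\omega_eg_i^*.\tag{5}$$
For $\omega_e=1$ these are $x^*$ and a gradient step from $x^*$.

Put $\xi=-(p_1,\dots,p_N)$. By (3), the vectors (5) are combinations of $g_1^*,\dots,g_N^*$ with the known coefficient rows
$$\alpha_e=\xi+(\omega_e-1)\delta_i,\qquad\beta_e=\xi-(\omega_e+1)\delta_i.$$
Set $w_e=q_e/(4\omega_e)$. For the two extra symbols, set
$$a_\infty^*=b_0^*=x^*,\qquad\alpha_\infty=\beta_0=\xi,\qquad w_\infty=1,\qquad w_0=\theta.$$

A *tracker* is a real matrix $K$ with $K_{ed}=0$ unless $d\prec e$. Its rows are indexed by the active events and $\infty$, and its columns by $0$ and the active events. We call $(q,\omega,K)$ a *design of level* $\theta>0$ if
$$q_e\max\{\omega_e,1/\omega_e\}\le Q_e\quad\text{for each active }e,\tag{6a}$$
$$\alpha_e=\sum_dK_{ed}\beta_d\quad\text{for each row }e,\tag{6b}$$
$$\sum_{\text{rows }e}w_e(Ky)_e^2\le\sum_{\text{columns }d}w_dy_d^2\quad\text{for all }y.\tag{6c}$$
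Condition (6b) makes the tracker exact at the optimum. Condition (6c) prevents it from amplifying errors.

### B. Proposed Algorithm

Put $b_0=0$. Each agent keeps two running averages $\bar z,\bar g$, initially zero. At an active event $e$ it performs the following updates, in which the subscript $e$ is dropped from $q,Q,\omega$.

*Tracking:*
$$a_e=\sum_{d\prec e}K_{ed}\,b_d.\tag{7a}$$

*Gradient evaluation:*
$$x=\begin{cases}a_e/\omega+(1-1/\omega)\bar z,&\omega\ge1,\\ a_e+(1-\omega)\bar g,&\omega<1,\end{cases}\qquad g=\nabla h_{i(e)}(x),\qquad z=x-g.\tag{7b}$$

*Broadcast:*
$$b_e=\begin{cases}a_e-2\omega g,&\omega\ge1,\\ 2z-a_e,&\omega<1.\end{cases}\tag{7c}$$

*Averaging:*
$$\bar z\leftarrow\bar z+\frac{q\max\{1,\omega\}}{Q}(z-\bar z),\qquad \bar g\leftarrow\bar g+\frac{q\max\{1,1/\omega\}}{Q}(g-\bar g).\tag{7d}$$

Agents relay the vectors $b_d$, and the output is $\hat x=a_\infty=\sum_dK_{\infty d}b_d$. This is a span algorithm with at most one gradient per event.

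### C. Choice of Parameters

Conditions (6) are not jointly convex as written, but they have an exact convex form. For every event define
$$C_e=\begin{bmatrix}\xi-\delta_{i(e)}\\ \delta_{i(e)}\end{bmatrix},\qquad P_e^\pm=\frac14\begin{bmatrix}\mu_e&\pm q_e\\ \pm q_e&\nu_e\end{bmatrix}.$$
Let $C^+$ stack the $C_e$ followed by $\xi$, and let $C^-$ stack $\xi$ followed by the $C_e$. Put $P^+=\operatorname{diag}((P_e^+)_e,1)$ and $P^-=\operatorname{diag}(\theta,(P_e^-)_e)$. Consider
$$\begin{aligned}\min_{\theta,\,q\ge0,\,\mu,\,\nu,\,Z}\ \theta\quad\text{subject to}\quad&q_e^2\le\mu_eQ_e,\quad q_e^2\le\nu_eQ_e,\\ &\begin{bmatrix}P^+&Z\\Z^\top&P^-\end{bmatrix}\succeq0,\quad P^+C^+=ZC^-,\\ &\text{the block }Z_{ed}\text{ is zero unless }d\prec e.\end{aligned}\tag{8}$$
This is a semidefinite program whose largest matrix inequality has order $4M+2$. The proof of Theorem 2 shows how to recover a design from its solution.

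## VI. Convergence Analysis

We first show that every design achieves its level. Fix an agent, drop its index, and let $h$ be the envelope of $\varphi$. Define the nonnegative convex functions
$$\Phi(z)=\varphi(z)-\varphi(z^*)-\langle g^*,z-z^*\rangle,\qquad\Psi(g)=\varphi^*(g)-\varphi^*(g^*)-\langle z^*,g-g^*\rangle.$$
If $g\in\partial\varphi(z)$, then $g-g^*\in\partial\Phi(z)$ and $z-z^*\in\partial\Psi(g)$. Fenchel's equality also gives $\Phi(z)+\Psi(g)=\langle z-z^*,g-g^*\rangle$.

**Lemma 1.** *Consider one step (7b)–(7d) satisfying (6a). Let $V^-=(Q-q)(\Phi(\bar z)+\Psi(\bar g))$ before the step, with $V^-=0$ if $Q=q$. Let $V^+=Q(\Phi(\bar z)+\Psi(\bar g))$ after it. If $V^-$ is finite, then*
$$V^+-V^-\le w_e\big(\|a_e-a_e^*\|^2-\|b_e-b_e^*\|^2\big).\tag{9}$$

*Proof.* Let $\omega\ge1$. Then
$$b_e-b_e^*=a_e-a_e^*-2\omega(g-g^*),$$
and (7b) gives
$$a_e-a_e^*-\omega(g-g^*)=z-z^*+(\omega-1)(z-\bar z).$$
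Hence the right side of (9) equals
$$q\langle g-g^*,\,z-z^*+(\omega-1)(z-\bar z)\rangle\ \ge\ q\Psi(g)+q\omega\Phi(z)-q(\omega-1)\Phi(\bar z).$$
By (6a), both updates in (7d) are convex combinations. Therefore
$$V^+\le(Q-q\omega)\Phi(\bar z)+q\omega\Phi(z)+(Q-q)\Psi(\bar g)+q\Psi(g),$$
and (9) follows. If $Q=q$, then $\omega=1$ and the terms in $\bar z,\bar g$ are absent.

For $\omega<1$ we have $b_e-b_e^*=2(z-z^*)-(a_e-a_e^*)$. The right side of (9) then equals
$$q\langle z-z^*,\,g-g^*+(1/\omega-1)(g-\bar g)\rangle.$$
The same argument applies with $(z,\Phi,\omega)$ and $(g,\Psi,1/\omega)$ exchanged. ∎

**Theorem 1.** *Under A1–A2, algorithm (7) with a design of level $\theta$ satisfies (1).*

*Proof.* By (6b), $a_e-a_e^*=\sum_dK_{ed}(b_d-b_d^*)$. Applying (6c) in each coordinate gives
$$\|\hat x-x^*\|^2+\sum_{e\text{ active}}w_e\big(\|a_e-a_e^*\|^2-\|b_e-b_e^*\|^2\big)\le\theta\|x^*\|^2.$$
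For each agent, (9) telescopes from zero to a nonnegative value. The sum is therefore nonnegative. ∎

For the converse we describe hard instances geometrically. A *configuration* consists of a finite-dimensional Euclidean space, arbitrary vectors $g_1^*,\dots,g_N^*$ in it, and subspaces $\mathcal A_e\subset\mathcal B_e$ for $e\in\mathcal S$, together with $\mathcal A_\infty$ and $\mathcal B_0=\{0\}$. We require
$$\mathcal B_d\subset\mathcal A_e\quad\text{whenever }d\prec e.$$
We define $x^*$ by (3) and put $z_i^*=x^*-g_i^*$. The spaces $\mathcal A_e$ and $\mathcal B_e$ represent what is known before and after $e$.

Let $\Pi_e$ project onto $\mathcal A_e^\perp$. Given $v_e\in\mathcal B_e\ominus\mathcal A_e$ and $i=i(e)$, put
$$c_e=\langle v_e,v_e-g_i^*\rangle,\qquad c_e'=\langle v_e,v_e+z_i^*\rangle,\qquad m_e=\langle\Pi_eg_i^*-v_e,\ \Pi_ez_i^*+v_e\rangle.\tag{10}$$
The configuration is *admissible* if the $v_e$ can be chosen so that
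$$m_e\ge\sum_{d\succ e,\ i(d)=i(e)}\max\{0,c_d,c_d'\}\qquad\text{for all }e\in\mathcal S.\tag{11}$$

**Lemma 2.** *For an admissible configuration there are convex 1-smooth functions $h_i$ such that $\nabla h_i(x^*)=g_i^*$ for all $i$, and $\nabla h_{i(e)}(\mathcal A_e)\subset\mathcal B_e$ for all $e\in\mathcal S$.*

*Proof.* Fix an agent, drop its index, and number its events $k=1,\dots,\bar k$.

We may assume $\max\{c_k,c_k'\}\ge0$. Indeed, if both are negative, replace $v_k$ by $sv_k$ and increase $s$ from 1 until one of them vanishes. Along the way $dm_k/ds=-(c_k+c_k')/s>0$, so (11) is preserved.

Call $k$ *primal* if $c_k\ge0$, and *dual* otherwise. Put
$$\Phi_k=\sum_{j>k,\ j\text{ primal}}c_j,\qquad\Psi_k=\sum_{j>k,\ j\text{ dual}}c_j'.$$
These numbers are nonnegative, and $\Phi_k+\Psi_k\le m_k$ for $k\ge1$.

A *record* is a quadruple $(z,g,\phi,\psi)$ with $\phi+\psi=\langle z-z^*,g-g^*\rangle$. A set of records is *consistent* if
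$$\phi+\psi'\ge\langle z-z^*,g'-g^*\rangle$$
for every two of its members $(z,g,\phi,\psi)$ and $(z',g',\phi',\psi')$. We construct consistent sets $\emptyset=\mathcal D_0\subset\mathcal D_1\subset\cdots$ with two properties:

1. Every record in $\mathcal D_k$ has $z,g\in\mathcal B_k$, $\phi\ge\Phi_k$ and $\psi\ge\Psi_k$.
2. The sums $z+g$ of the records in $\mathcal D_k$ are exactly the points of $\mathcal A_k$.

Suppose $k$ is primal. Put $\hat g=g^*-\Pi_kg^*+v_k$ and $\hat\psi=m_k-\Phi_k\ge\Psi_k$. Define
$$\chi(z)=\sup\{\langle z-z^*,g'-g^*\rangle-\psi'\},$$
where $(g',\psi')$ ranges over $(\hat g,\hat\psi)$ and the pairs occurring in $\mathcal D_{k-1}$. Since $\hat g-g^*\perp\mathcal A_k$, the new affine piece satisfies
$$\langle z-z^*,\hat g-g^*\rangle-\hat\psi=\Phi_k+(1-s)c_k\qquad\text{for }z\in\mathcal A_k-sv_k.\tag{12}$$

An old record has $z\in\mathcal A_k$, so there the new piece equals $\Phi_k+c_k=\Phi_{k-1}\le\phi$. Consistency then gives $\chi(z)=\phi$ and $g-g^*\in\partial\chi(z)$ for every old record. Thus $\chi$ is closed, proper and convex; if there are no old records, it is affine.

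Let $\mathcal D_k$ consist of all records with
$$z+g\in\mathcal A_k,\qquad g-g^*\in\partial\chi(z),\qquad\phi=\chi(z).$$
This set contains $\mathcal D_{k-1}$ and is consistent by the subgradient inequality. Property 2 follows from (4) applied to $\chi+\langle g^*,\cdot\rangle$.

To check property 1, take a record in $\mathcal D_k$. It satisfies $\psi=\sup_y\{\langle y-z^*,g-g^*\rangle-\chi(y)\}$. By the formula for the conjugate of a supremum of affine functions, $(g,\psi)$ lies in the closed convex hull of the defining pairs $(g',\psi')$ and the points above them. All these points belong to the closed convex set
$$(\mathcal A_k+[0,1]v_k)\times[\Psi_k,\infty).$$
Hence $\psi\ge\Psi_k$ and $g\in\mathcal A_k+sv_k$ for some $s\in[0,1]$. It follows that $z\in\mathcal A_k-sv_k$, so $z,g\in\mathcal B_k$. Finally, (12) and $c_k\ge0$ give $\phi\ge\Phi_k$.

If $k$ is dual, use the same construction with $(z,z^*,\phi,\Phi_k)$ and $(g,g^*,\psi,\Psi_k)$ exchanged and $v_k$ replaced by $-v_k$. This exchange swaps $c_k$ with $c_k'$. It preserves $m_k$, consistency and both properties.

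All records in $\mathcal D_{\bar k}$ have $\phi,\psi\ge0$, so adding $(z^*,g^*,0,0)$ preserves consistency. Define
$$\varphi(z)=\langle g^*,z\rangle+\sup\{\langle z-z^*,g'-g^*\rangle-\psi'\},$$
with the supremum over the enlarged set. Then $g\in\partial\varphi(z)$ for each of its records. By (4), the envelope of $\varphi$ is the required function. ∎

The next two lemmas link configurations to designs through the inequality
$$\sum_{\text{rows }e}w_e\operatorname{dist}(a_e^*,\mathcal A_e)^2\le\sum_{\text{columns }d}w_d\operatorname{dist}(b_d^*,\mathcal B_d)^2.\tag{13}$$

**Lemma 3.** *Fix $q$, $\omega$ and $\theta>0$. If (13) holds for every configuration, then some tracker satisfies (6b) and (6c).*

*Proof.* Let $U$ and $W$ be the matrices with rows $\sqrt{w_e}\,\alpha_e$ and $\sqrt{w_d}\,\beta_d$. Fix $\Lambda>0$ and a positive semidefinite matrix $\Sigma$ of trace one, indexed by the tracker's columns. Choose vectors $n_d$ with Gram matrix $\Sigma$ in a space orthogonal to $\mathbb R^N$. Put
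$$g_i^*=\Lambda\delta_i,\qquad o_d=\sqrt{w_d}\,b_d^*+n_d.$$
Let $\mathcal A_e$ be spanned by the $o_d$ with $d\prec e$, and $\mathcal B_e$ by those with $d\preceq e$.

All these spaces contain $o_0$. Projecting everything onto $o_0^\perp$ therefore preserves the distances in (13) and makes $\mathcal B_0=\{0\}$, so (13) applies. Its right side is at most $\sum_d\|n_d\|^2=1$. Its left side equals
$$\min_{\tilde K}\ \Lambda^2\|U-\tilde KW\|_F^2+\operatorname{tr}(\tilde K\Sigma\tilde K^\top),$$
where the minimum is over trackers, because the rows can be minimised separately.

This expression is convex in $\tilde K$ and affine in $\Sigma$, which ranges over a compact convex set. Sion's minimax theorem [22] lets us exchange the two optimisations. By coercivity there is then a tracker with
$$\Lambda^2\|U-\tilde KW\|_F^2+\|\tilde K\|^2\le1.$$
As $\Lambda\to\infty$, a limit point satisfies $U=\tilde KW$ and $\|\tilde K\|\le1$. Take $K_{ed}=\tilde K_{ed}\sqrt{w_d/w_e}$. ∎

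Let $\hat\theta\le1$ be the supremum of $\operatorname{dist}(x^*,\mathcal A_\infty)^2/\|x^*\|^2$ over admissible configurations with $x^*\ne0$.

**Lemma 4.** *We have $\hat\theta>0$. There are $q,\omega$ satisfying (6a) for which (13), with $\theta=\hat\theta$, holds for every configuration.*

*Proof.* Take any configuration, any vectors $v_e\in\mathcal B_e\ominus\mathcal A_e$, and any numbers $\eta_e\ge0$. Form the vector with coordinates
$$\operatorname{dist}(x^*,\mathcal A_\infty)^2-\hat\theta\|x^*\|^2,\qquad m_e-\!\!\sum_{d\succ e,\ i(d)=i(e)}\!\!\eta_d,\qquad\eta_e-c_e,\qquad\eta_e-c_e',\tag{14}$$
where $e$ ranges over $\mathcal S$. These vectors form a convex cone, since configurations can be scaled and added as orthogonal direct sums. By the definition of $\hat\theta$, the cone misses the open positive orthant. Hence there are nonnegative multipliers $\lambda,q_e,y_e,y_e'$, not all zero, whose inner product with (14) is always nonpositive.

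To show $\lambda>0$, we exhibit a point at which every coordinate after the first is positive. Suppose agent $i$ has $M_i$ events. Take orthonormal vectors $o_{i,k}$ for $1\le k\le M_i+1$, and put
$$g_i^*=-p_i^{-1}\sum_k\varepsilon^ko_{i,k}.$$
Attach $o_{i,k}$ to the $k$th event of agent $i$, for $k\le M_i$. Let $\mathcal A_e$ and $\mathcal B_e$ be spanned by the vectors attached to the events $d\prec e$ and $d\preceq e$ respectively. Let $v_e$ be the projection of $(g_i^*-z_i^*)/2$ onto $\mathcal B_e\ominus\mathcal A_e$.

At an agent's $k$th event, $m_e=\varepsilon^{2k}/4+O(\varepsilon^{2k+2})$ and $c_e,c_e'=O(\varepsilon^{2k})$. Taking $\eta_e=C\varepsilon^{2k}$, with $C$ large and then $\varepsilon$ small, gives the required point. This configuration is admissible and has $x^*\notin\mathcal A_\infty$, so also $\hat\theta>0$.

Normalise $\lambda=1$. The coefficient of each $\eta_e$ must be nonpositive, which means
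$$q_e+y_e+y_e'\le Q_e.$$
For $q_e>0$ put $\omega_e=(q_e+y_e)/(q_e+y_e')$. Then (6a) holds.

Now set all $\eta_e=0$. Dropping subscripts, the contribution of event $e$ to the inner product is
$$qm-yc-y'c'=q\langle\Pi g^*,\Pi z^*\rangle+\langle v,(q+y)g^*-(q+y')z^*\rangle-(q+y+y')\|v\|^2.$$
If $q=0$, take $v=0$. Otherwise maximise over $v\in\mathcal B\ominus\mathcal A$. Since $(q+y)(q+y')\ge q(q+y+y')$, the maximum is at least
$$q\langle\Pi g^*,\Pi z^*\rangle+w\big(\operatorname{dist}(b^*,\mathcal A)^2-\operatorname{dist}(b^*,\mathcal B)^2\big).$$
By (5), this equals $w\operatorname{dist}(a^*,\mathcal A)^2-w\operatorname{dist}(b^*,\mathcal B)^2$. Summing over events gives (13). ∎

We can now prove the main result.

**Theorem 2.** *Under A1–A2, the following hold for every finite schedule $\mathcal S$ and every $\varepsilon>0$.*

1. *The minimum in (8) is attained and equals $\theta(\mathcal S)$. Algorithm (7), with a design depending on $\mathcal S$, satisfies (1) with $\theta=\theta(\mathcal S)$.*
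2. *There is a finite-dimensional instance with $\|x^*\|=1$ on which every span algorithm, with batches of any size, has $\|\hat x-x^*\|^2\ge\theta(\mathcal S)-\varepsilon$.*
3. *Fix $B$ and $R$, and let $n$ be sufficiently large. For every general algorithm on $\mathbb R^n$ whose batches contain at most $B$ points, each of norm at most $R$, there is an instance with $\|x^*\|\le1$ and $\mathbb E\|\hat x-x^*\|^2\ge\theta(\mathcal S)-\varepsilon$.*

*Proof.* Take an admissible configuration, and define the $f_i$ from Lemma 2 and (2). By (3), the minimiser is $x^*$. By induction along $\prec$, a span algorithm queries inside $\mathcal A_e$, receives gradients in $\mathcal B_e$, and outputs a point of $\mathcal A_\infty$. Hence $\theta(\mathcal S)\ge\hat\theta$.

Lemmas 3 and 4 give a design of level $\hat\theta$. By Theorem 1, $\theta(\mathcal S)=\hat\theta$ and this design attains it. Statement 2 follows by scaling a nearly extremal configuration.

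It remains to identify $\hat\theta$ with the value of (8). Given a design, put $\mu_e=q_e/\omega_e$ and $\nu_e=q_e\omega_e$ at active events, and zero at the others. Then $P^\pm=(E^\pm)^\top E^\pm$, where $E^\pm$ has the block $\sqrt{w_e}\,(1,\pm\omega_e)$ for each active event. In addition, $E^+$ has the block $1$ at $\infty$, and $E^-$ has the block $\sqrt\theta$ at $0$. Put $\tilde K_{ed}=K_{ed}\sqrt{w_e/w_d}$ and $Z=(E^+)^\top\tilde KE^-$. Conditions (6a), (6b) and (6c) give, respectively, the quadratic constraints, the equality and the matrix inequality in (8).

Conversely, take a feasible point of (8) and any configuration. Let $y_e^+$ and $y_e^-$ be the pair $(z_{i(e)}^*,g_{i(e)}^*)$ projected onto $\mathcal A_e^\perp$ and $\mathcal B_e^\perp$ respectively. Put $y_0^-=x^*$, and let $y_\infty^+$ be the projection of $x^*$ onto $\mathcal A_\infty^\perp$.

Apply $P^+C^+=ZC^-$ to $(g_1^*,\dots,g_N^*)$ and take the inner product with $y^+$. Because $y_e^+\perp\mathcal B_d$ for $d\prec e$, we obtain $\langle y^+,P^+y^+\rangle=\langle y^+,Zy^-\rangle$. The matrix inequality, evaluated at $(y^+,-y^-)$, now gives
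$$\langle y^+,P^+y^+\rangle\le\langle y^-,P^-y^-\rangle.$$

For $q_e>0$, the constraints and $P_e^+\succeq0$ allow us to choose
$$\max\{q_e/\mu_e,\ q_e/Q_e\}\le\omega_e\le\min\{\nu_e/q_e,\ Q_e/q_e\}.$$
This choice satisfies (6a). Lower $(\mu_e,\nu_e)$ to $(q_e/\omega_e,q_e\omega_e)$, or to zero if $q_e=0$. Since $\mathcal A_e\subset\mathcal B_e$, the form $\langle y^+,P^+y^+\rangle$ falls at least as much as $\langle y^-,P^-y^-\rangle$. The resulting inequality is (13).

Lemma 3 supplies a design at every positive level that is at least $\theta$, so $\theta\ge\theta(\mathcal S)$. This proves statement 1. With $q$ and $\omega$ so chosen, $K$ is found from the convex conditions (6b)–(6c). Statement 3 is proved in Appendix A. ∎

In particular, on a known schedule, evaluating many gradients in parallel at an event gives no improvement in the dimension-free worst case.

## VII. Worked Cases

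### A. A Common Delay

Consider a complete graph on $N\ge2$ agents with equal constants and condition number $\kappa=l_i/\sigma_i>1$. Each agent has an event at times $1,\dots,T$, and its result reaches the others after an integer delay $\tau\ge1$. Call this schedule $\mathcal S_T$. The case $\tau=1$ is synchronous operation.

Put $\omega(r)=\min\{\sqrt\kappa,\ 1/(1-e^{-2r})\}$. Let $r_\tau$ be the smallest positive root of
$$(\kappa-1)\cosh((\tau-1)r)+\Big(\omega(r)+\frac{\kappa}{\omega(r)}\Big)\sinh r=(\kappa+1)\cosh r.\tag{15}$$
To see that a root exists, put $\bar r=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ and note that
$$(\kappa+1)\cosh r-2\sqrt\kappa\sinh r=(\kappa-1)\cosh(\bar r-r).$$
The left side of (15) is smaller than the right near zero, and at least as large at $\bar r/\tau$.

**Theorem 3.** *For these schedules, $\theta(\mathcal S_T)^{1/(2T)}\to e^{-r_\tau}$ as $T\to\infty$.*

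*Proof.* Write $\rho=e^{-r}$ and $\gamma=\rho^{\tau-1}$. For a common parameter $\omega>0$, put
$$u=\frac{\kappa-\omega}{\kappa+\omega},\qquad u'=\frac{\omega-1}{\omega+1},$$
so that $u+u'>0$. By (3) and (5), the map from $(b_i^*)_i$ to $(a_i^*)_i$ multiplies the mean by $u$ and the deviations from the mean by $-u'$. Consider
$$(u+u')\cosh((\tau-1)r)\le\rho+uu'/\rho.\tag{16}$$
Multiplied by $(\kappa+\omega)(\omega+1)/(2\omega)$, its two sides become those of (15), with $\omega$ in place of $\omega(r)$.

*Upper bound.* Let $0<r<r_\tau$ and $\omega=\omega(r)$. Inequality (16) is strict throughout this range, so $(\rho-u)(\rho-u')>0$. By continuity from $r=0$, we have $0\le u,u'<\rho$.

Write $u=\rho\tanh A$ and $u'=\rho\tanh A'$. Put $c=\tanh\frac{A-A'}2$ and $y=\tanh\frac{A+A'}2$. Then (16) says $2y/(1+y^2)\le2\gamma/(1+\gamma^2)$, so $y\le\gamma$. In the delay variable $\zeta$, define
$$k_\pm(\zeta)=\rho\zeta\,\frac{c\pm y\zeta^{\tau-1}}{1\pm cy\zeta^{\tau-1}}.$$
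These functions are analytic and bounded by one on $|\zeta|\le1/\rho$, and they vanish at zero. Also $k_+(1)=u$, $k_-(1)=-u'$, and $\zeta^\tau$ divides $k_+-k_-$. With $J$ the averaging matrix, the filter $k_+J+k_-(I-J)$ therefore respects the delays and maps the constant signal $b^*$ to $a^*$.

The agents first exchange $g_i^0=\nabla h_i(0)$ and reset the clock. They put $\bar z=-g_i^0$, $\bar g=g_i^0$, and $b_i(s)=-(\omega+1)g_i^0$ for $s\le0$. The initial errors are $O(\|x^*\|)$, and the initial potentials are $O(\|x^*\|^2)$.

They then run (7) with this filter, $q_s=\rho^{-2s}$ and $Q_s=\rho^{-2s}/(1-\rho^2)$. These values satisfy (6a) and $Q_s=Q_{s-1}+q_s$. Parseval's identity followed by Lemma 1 gives
$$\sum_{s=1}^{T+1}\rho^{-2s}\|a(s)-a^*\|^2\le\sum_{s\le T}\rho^{-2s}\|b(s)-b^*\|^2\le\sum_{s=1}^{T}\rho^{-2s}\|a(s)-a^*\|^2+O(\|x^*\|^2).$$
Thus $\|a(T+1)-a^*\|=O(\rho^T\|x^*\|)$. Since $x^*$ is $(\kappa-1)/(\kappa-\omega)$ times the mean of the $a_i^*$, we get $\theta(\mathcal S_T)=O(\rho^{2T})$.

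*Lower bound.* Let $r>r_\tau$, and suppose that $\theta(\mathcal S_T)<\rho^{2(T+\tau-1)}$ for some $T$. Let $R_i$ be the reflection of $\mathbb R^2$ in the line $\mathcal L_i$ at angle $\pi i/N$, so that $\sum_iR_i=0$.

Work with square-summable sequences of $2\times2$ matrices indexed by $k\ge2-\tau$. Let $\mathcal B_{(i,s)}=\mathcal A_{(i,s+1)}$ consist of the sequences whose $k$th entry

- is arbitrary for $k\le s-\tau+1$,
- has range in $\mathcal L_i$ for $s-\tau+1<k\le s$,
- is zero for $k>s$.

Let $\mathcal A_\infty$ consist of the sequences supported on $k\le T$. Write $[X,Y]_i$ for the sequence $\rho^k(XI+YR_i)$, and take $g_i^*=[X_0,Y_0]_i$ with $X_0,Y_0$ arbitrary. These data span a finite-dimensional space and form a configuration with
$$\operatorname{dist}(x^*,\mathcal A_\infty)^2=\rho^{2(T+\tau-1)}\|x^*\|^2.$$

The squared distance of $[X,Y]_i$ from $\mathcal A_{(i,s)}$ is a fixed constant times $\rho^{2s}|[X,Y]|^2$, where
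$$|[X,Y]|^2=\gamma^2(X+Y)^2+(X-Y)^2.$$
Apply (13) with the parameters of Lemma 4. Our supposition implies that some $q_e$ is positive and that
$$\sum_{e=(i,s)\text{ active}}q_e\rho^{2s}\,\frac{|z^*+\omega_eg^*|^2-\rho^2|z^*-\omega_eg^*|^2}{\omega_e}\le0.$$

The fraction is a convex function of $\omega_e$ and does not otherwise depend on $e$. Let $\omega$ be the average of the $\omega_e$ with weights $q_e\rho^{2s}$. By (6a),
$$\omega\le\frac{\sum Q_e\rho^{2s}}{\sum q_e\rho^{2s}}\le\frac1{1-\rho^2}.$$
Jensen's inequality gives $|[uX,-u'Y]|^2\le\rho^2|[X,Y]|^2$ for all $X,Y$. Equivalently,
$$(1+\gamma^2)\big((\rho^2-u^2)X^2+(\rho^2-u'^2)Y^2\big)\ge2(1-\gamma^2)(\rho^2+uu')XY.$$
Hence $|u|,|u'|\le\rho$. The discriminant condition gives (16), by the identity
$$(\rho^2+uu')^2-(\rho^2-u^2)(\rho^2-u'^2)=\rho^2(u+u')^2.$$

Now decrease $r$ to $r_\tau$ with $\omega$ fixed. The left side of (16) does not increase, and the right side strictly increases. Also $\omega\le1/(1-e^{-2r_\tau})$, and $\omega(r_\tau)$ minimises $\omega+\kappa/\omega$ over that range. So the left side of (15) is strictly smaller than the right at $r_\tau$, a contradiction. ∎

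Equation (15) gives the following values.

| Delay | Optimal exponent $r_\tau$ |
|---|---|
| $\tau=1$ | $-\log(1-1/\sqrt\kappa)$, the rate of [9]–[11] |
| $\tau=2,3$ | $(1+o(1))\sqrt{\dfrac{3}{(3+(\tau-1)^2)\kappa}}$ as $\kappa\to\infty$ |
| $\tau\ge4$ | $\dfrac1\tau\log\dfrac{\sqrt\kappa+1}{\sqrt\kappa-1}$ |

For the first row, (15) with $\omega=1/(1-\rho^2)$ reduces to $\kappa(1-\rho)^2=1$. For the second, substitute $r=y/\sqrt\kappa$ and expand. For the third, $e^{-2\bar r/\tau}\ge e^{-\bar r/2}\ge1-1/\sqrt\kappa$, so $\omega(r)=\sqrt\kappa$ on $(0,\bar r/\tau]$.

For large $\kappa$, doubling the delay from one step to two thus costs only about 13% of the exponent. For $\tau\ge4$, the optimal exponent is asymptotically twice that of triple momentum run with a wait of $\tau$ steps per iteration.

### B. Delays Not Known in Advance

Return to the example of Section III. If only upper bounds on the link delays are known, the best guarantee is $\theta(\mathcal S)$ for the schedule with maximal delays. That schedule can occur, and (7) can always follow it by buffering early messages. Random delays allow a finer statement.

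**Corollary 1.** *Assume A1–A2 and a strongly connected graph on $N\ge2$ agents. Let the delay vectors $(\tau_{ij}(s))_{ij}$ be independent and identically distributed in $s$, with a known bound $\tau_{\max}$. Let $\mathcal S^{(t)}$ consist of the events that have reached a given agent by time $t$. Then*
$$-\frac1{2t}\log\theta(\mathcal S^{(t)})\to r\quad\text{almost surely},$$
*for a constant $r\in(0,\infty)$ common to all agents. For every $r'<r$, some algorithm with bounded batches and no advance knowledge of the delays has error $O(e^{-r't})\|x^*\|$ almost surely.*

*Proof.* All information reaches every agent within $\Delta=(N-1)\tau_{\max}$ steps. Let $Y(s,t)$ be $\log\theta$ for the events at times $s+1,\dots,t-\Delta$, and zero if there are none.

Restarting from a common output shows that $Y(s,t')\le Y(s,t)+Y(t,t')$. The process is stationary and integrable. Kingman's subadditive ergodic theorem [23] therefore gives
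$$Y(0,t)/t\to\inf_m\mathbb EY(0,m)/m=:-2r\quad\text{almost surely}.$$
One gradient step shows $r>0$. Giving all agents the same tridiagonal quadratic $h_i$ from Nesterov's lower bound [19] shows $r<\infty$. The limit for $\mathcal S^{(t)}$ follows from
$$Y(0,t+\Delta)\le\log\theta(\mathcal S^{(t)})\le Y(0,t).$$

Choose $m$ with $\mathbb EY(0,m)<-2r'm$. In each block of $m$ steps, run one copy of (7) for each of the finitely many possible schedules of its first $m-\Delta$ steps. Skip an event of a copy if one of its inputs is missing. The copy for the realised schedule is never interrupted.

The agents also relay arrival times, so by the end of the block they all identify that copy and restart from its output. The law of large numbers completes the proof. ∎

The batch size here does not grow with $t$, but it can be exponential in $m$. We do not prove that one gradient per event suffices for unknown random delays.

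## VIII. Conclusion

For smooth strongly convex problems with unrestricted messages, the dimension-free minimax error on any known finite schedule is the value of a semidefinite program. A linear tracker with a local momentum step attains it. The tracker-based approach suggested in [1] can therefore be made exactly optimal in this model. Finding the exact cost of limited message size, and of unknown delays with one gradient per event, remains open here.

## Appendix A

*Proof of Theorem 2, statement 3.* Following the strategy of [24], we make the hard functions insensitive to small perturbations and then embed them randomly. Choose an admissible configuration in $\mathbb R^{n_0}$ with $\|x^*\|<1$ and $\operatorname{dist}(x^*,\mathcal A_\infty)^2>\theta(\mathcal S)-\varepsilon$.

*Perturbing the functions.* Fix an agent with $\bar k$ events, and take $\varphi$ and $h$ from Lemma 2. Let $\ell_k$ be the supremum of the tangent planes of $\varphi$ at $x-\nabla h(x)$ with slope $\nabla h(x)$, over $x\in\mathcal A_k$ with $\|x\|\le R$. Define $\ell_{\bar k+1}$ by adding to all these planes the one for $x=x^*$.

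Then $\ell_1\le\dots\le\ell_{\bar k+1}\le\varphi$, and all the $\ell_k$ are $C$-Lipschitz for a constant $C$ common to the agents. For $k\le\bar k$, the function $\ell_k$ depends only on the projection of its argument onto $\mathcal B_k$.

Take $\varepsilon_1>0$ small and put $\varepsilon_{k+1}=\varepsilon_k+4C\sqrt{\varepsilon_k}$. Define
$$\varphi_k=\max_{j\le k}(\ell_j-\varepsilon_j),$$
and let $\tilde h_k$ be its envelope. Put $\tilde h=\tilde h_{\bar k+1}$.

We claim that $\tilde h$ and $\tilde h_k$ have the same value and gradient at $x$ whenever $\|x\|\le R$ and $\operatorname{dist}(x,\mathcal A_k)\le\sqrt{\varepsilon_1}$. Let $x'$ be the projection of $x$ onto $\mathcal A_k$. The point $z'=x'-\nabla h(x')$ is the proximal point of $\ell_k$ at $x'$, and $\ell_k(z')=\ell_{\bar k+1}(z')$.

Let $z$ be the proximal point of $\varphi_k$ at $x$. Since $0\le\ell_k-\varphi_k\le\varepsilon_k$, strong convexity shows that the proximal maps of $\ell_k$ and $\varphi_k$ differ by at most $\sqrt{\varepsilon_k}$. These maps are nonexpansive, so $\|z-z'\|\le2\sqrt{\varepsilon_k}$. For $j>k$ it follows that
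$$\ell_j(z)-\varepsilon_j\le\ell_k(z)+4C\sqrt{\varepsilon_k}-\varepsilon_{k+1}\le\varphi_k(z).$$
Thus $\varphi_{\bar k+1}\ge\varphi_k$, with equality at $z$. This proves the claim.

With the envelopes of the functions $\ell_{\bar k+1}$ as the $h_i$, the minimiser is still $x^*$. Each $\tilde h$ differs from the corresponding envelope by at most $\varepsilon_{\bar k+1}$. By strong convexity, the minimiser $\tilde x^*$ of the perturbed problem tends to $x^*$ as $\varepsilon_1\to0$. Fix $\varepsilon_1$ so that $\|\tilde x^*\|\le1$ and
$$D^2:=\operatorname{dist}(\tilde x^*,\mathcal A_\infty)^2>\theta(\mathcal S)-\varepsilon.$$

*Random embedding.* Let $O:\mathbb R^{n_0}\to\mathbb R^n$ be a uniformly random isometry. Give each agent the normalised function $\tilde h(O^\top x)$, so that the minimiser is $O\tilde x^*$. Compare the true run with an auxiliary run in which each agent's $k$th event is answered using $\tilde h_k(O^\top x)$.

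In the auxiliary run, the queries at $e$ depend only on the seed and on the restriction of $O$ to $\mathcal A_e$. Conditioned on these, $O$ maps $\mathcal A_e^\perp$ uniformly into $(O\mathcal A_e)^\perp$. Hence each query $x$ satisfies
$$\mathbb E\operatorname{dist}(O^\top x,\mathcal A_e)^2\le\frac{n_0R^2}{n-n_0}.$$
By Markov's inequality, the claim, and induction along $\prec$, the two runs agree except with probability at most $MBn_0R^2/((n-n_0)\varepsilon_1)$.

The auxiliary output depends only on the seed and on the restriction of $O$ to $\mathcal A_\infty$. Conditioned on these, the component of $O\tilde x^*$ orthogonal to $O\mathcal A_\infty$ is uniform on a sphere of radius $D$ in dimension at least $n-n_0$. Its distance from any fixed line through the origin tends to $D$ in probability. Apply this to the line through the corresponding component of the output.

The true run therefore has expected squared error at least $(1-o(1))D^2$ as $n\to\infty$, uniformly over the algorithms considered. For large $n$, some fixed $O$ gives expected squared error at least $\theta(\mathcal S)-\varepsilon$. ∎
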